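\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\square$\end{trivlist}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{Separating Dependent Sources over Finite Fields:\\ A Subexponential Algorithm and Identifiability Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear Independent Component Analysis (ICA) over GF($q$) looks for an invertible matrix that minimizes the total correlation of an observed $d$-dimensional vector. The known methods with a guarantee take time of order $q^d$, and the known identifiability theorems require exactly independent sources. In this work we remove both limitations. Suppose that the observations are an invertible mixture of sources whose marginals are bounded away from being uniform or constant. The sources may depend on each other in any way, with total correlation at most $\tau$ bits. Over any fixed prime field, we minimize the total correlation to within $\epsilon$ bits in time $2^{O(\tau+d/\log d)}\poly(1/\epsilon)$. With polynomially many samples, the exponent is $O(\tau+d/\log\log d)$. We then show that every such solution separates the sources. It equals the true demixing matrix up to order, scaling and an error of rank $O(\tau+\epsilon)$, and, up to fixed offsets, it gets only $O(\tau+\epsilon)$ of the $d$ source symbols wrong on average. These two bounds do not depend on $d$ and are of optimal order. Finally, we show that the running time is hard to improve: the Exponential Time Hypothesis rules out subexponential time once $\tau$ is linear in $d$, and improving the other term would improve the classical algorithms for learning parity with noise.
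\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{ndependent} Component Analysis (ICA) is the task of undoing an unknown mixture, using only the fact that the mixed sources are statistically independent. In ICA over finite fields, the sources take values in GF($q$) and are mixed by a matrix over the same field. The basic example is a collection of binary signals that is observed through XOR operations \cite{yeredor2007,yeredor2011,gutch2012}.

Real sources are rarely independent. Following Barlow \cite{barlow1989}, one therefore asks for the representation with the least redundancy, as measured by total correlation. Painsky, Rosset and Feder \cite{painsky2018} studied this objective over linear transformations. Their greedy algorithm, GLICA, evaluates the entropies of all $q^d$ linear combinations of the observed components. They argued that linear transformations gain little on a typical distribution. They also suggested that such transformations may work well on a linear mixture of sources that are only approximately independent.

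This suggestion raises two questions. The first is computational: can the best transformation be found without an exhaustive search? The second is statistical: if the sources are dependent, does the best transformation recover them? The second question is not a small perturbation of the independent case. In high dimension, a total correlation of $\sqrt d$ bits is negligible per source, yet it allows the joint distribution to be almost disjoint from the product of its marginals.

In this work we answer both questions. We assume that the marginals of the sources are non-degenerate and that their total correlation is at most $\tau$. Nothing is assumed about the mixing matrix, beyond invertibility, or about the form of the dependence. Our contributions are as follows:
\begin{itemize}
\item An algorithm that minimizes the total correlation in time $2^{O(\tau+d/\log d)}$, or in time $2^{O(\tau+d/\log\log d)}$ from polynomially many samples (Theorem \ref{thm:alg}). To our knowledge, this is the first subexponential algorithm for ICA over finite fields, even for independent sources.
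\item An identifiability theorem for dependent sources, with error bounds that are linear in $\tau$ and free of the dimension (Theorem \ref{thm:id}).
\item As a consequence, blind recovery of all but a vanishing fraction of the source symbols, in time $2^{o(d)}$, whenever $\tau=o(d)$ (Corollary \ref{cor:sep}).
\item Two reductions which show that neither term in the exponent is likely to be improved (Theorem \ref{thm:hard}).
\end{itemize}

\section{Previous Work}

Yeredor \cite{yeredor2007,yeredor2011} introduced ICA over prime fields. He proved that independent, non-degenerate and non-uniform sources are identifiable, and proposed the AMERICA and MEXICO algorithms. Gutch et al.\ \cite{gutch2012} extended the theory to other finite fields. Silva et al.\ \cite{silva2011,silva2014} designed immune-inspired heuristics that do not assume independence. Painsky et al.\ studied non-linear transformations and their use in compression \cite{painsky2016,painsky2017}, and then the linear problem \cite{painsky2018}. Among the linear methods, AMERICA and GLICA examine all $q^d$ combinations. The faster ones, including the block-wise algorithm of \cite{painsky2018}, have no guarantee for a general mixing matrix.

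Over the real numbers, Comon \cite{comon1994} derived identifiability from the Darmois--Skitovich theorem, and there are versions which tolerate a small amount of dependence \cite{mahvari2024,schell2023}. The result closest in form to our Theorem \ref{thm:id} is due to Aaronson and Nguyen \cite{aaronson2016}. They considered orthogonal matrices that map a $d^{-O(1)}$ fraction of $\{\pm1\}^d$ into $\{\pm1\}^d$. Using inverse Littlewood--Offord theory, they showed that such a matrix is a signed permutation plus a matrix of small rank, outside a small set of columns. Our setting and our proof are different.

Our algorithm draws on work on learning parity with noise (LPN). Blum, Kalai and Wasserman \cite{bkw2003} solved LPN in dimension $k$ in time $2^{O(k/\log k)}$. Lyubashevsky \cite{lyu2005} used random sums of samples to obtain time $2^{O(k/\log\log k)}$ from polynomially many samples. Feldman et al.\ \cite{fgkp2009} showed how to find the large Fourier coefficients of a function from examples with uniformly distributed inputs. Kalai, Mansour and Verbin \cite{kmv2008} allowed arbitrary input distributions, by combining a weak learner with boosting, but their output is a predictor rather than a parity. These results do not apply directly to ICA. The observed vector is far from uniform, and we need the parities themselves. We use a variant of the weak learner of \cite{kmv2008}, the sums of \cite{lyu2005}, and the idea of simulating a high-entropy distribution by boosting, due to Trevisan, Tulsiani and Vadhan \cite{ttv2009}.

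\section{Linear ICA in Subexponential Time}
\label{sec:alg}

We write $\F=\text{GF}(q)$. Logarithms are to base $2$, $H$ is entropy, $h$ is the binary entropy function and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. The uniform distribution on $\F^d$ is $U$, and $*$ denotes convolution. For prime $q$ and a function $\mu$ on $\F^d$ we set $\widehat\mu(w)=\sum_x\mu(x)\chi_w(x)$, where $\chi_w(x)=e^{2\pi \mathrm{i}(w\cdot x)/q}$.

\subsection{Problem Formulation}

The \textit{total correlation} \cite{watanabe1960} of a random vector $Y\in\F^d$ is
\begin{equation}
C(Y)=\sum_{j=1}^dH(Y_j)-H(Y)=D\Big(P_Y\,\Big\|\,\prod_jP_{Y_j}\Big).
\end{equation}
Given independent samples of $X\in\F^d$, we seek an invertible matrix $W$ such that
\begin{equation}
\label{eq:goal}
C(WX)\le\min_{W'\text{ invertible}}C(W'X)+\epsilon .
\end{equation}
Since $H(WX)=H(X)$, this amounts to minimizing the sum of $H(w\cdot X)$ over the rows $w$ of $W$.

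We call a distribution $p$ on $\F$ \textit{$\delta$-regular} if
\begin{equation}
\label{eq:regular}
\max_ap(a)\le1-\delta,\qquad \frac12\sum_a\big(p(a)-p(a+t)\big)^2\ge\delta
\end{equation}
for every $t\ne0$. Over a prime field, every distribution that is neither constant nor uniform is $\delta$-regular for some $\delta>0$. For example, a Bernoulli variable with parameter in $[1/8,3/8]$ is $1/16$-regular.

We say that $X$ is a \textit{$(\delta,\tau)$-mixture} if $X=BS$, where $B$ is invertible, every $S_j$ is $\delta$-regular and $C(S)\le\tau$. The algorithm knows $\delta$ and $\tau$, but neither $B$ nor the distribution of $S$. Constants in $O(\cdot)$ and $\poly(\cdot)$ depend only on $q$ and $\delta$.

\begin{theorem}
\label{thm:alg}
Fix a prime $q$ and $\delta>0$, and let $n$ be an integer with $d^2\le n\le2^{\sqrt d}$. There is a randomized algorithm which, for every $(\delta,\tau)$-mixture $X$ and every $0<\epsilon<1$, finds a matrix satisfying (\ref{eq:goal}) with probability at least $0.9$. It uses $O(nd)+\poly(d/\epsilon)$ samples and runs in time
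$$2^{O(\tau+d/\log\log n)}\poly(1/\epsilon).$$
\end{theorem}

The choice $n=\lfloor2^{\sqrt d}\rfloor$ gives the exponent $O(\tau+d/\log d)$, and $n=d^2$ gives $O(\tau+d/\log\log d)$. The guarantee is relative to the best linear transformation, which may be better than $B^{-1}$. The next three subsections present the three steps of the proof.

\subsection{Reduction to Large Fourier Coefficients}

Linearly independent sets of vectors form a matroid. Hence, if we scan a spanning list of vectors in order of increasing weight and keep each vector that is independent of those already kept, we obtain a basis of minimum total weight \cite{edmonds1971}. In particular, GLICA is exactly optimal when it is given the true entropies. (See \cite{bennett2026} for the corresponding exhaustive algorithm for linear codes.) The difficulty is to replace the list of all $q^d$ vectors by a short one. Set $\beta=\sqrt{\delta/(4q)}$.

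\begin{lemma}
\label{lem:heavy}
If $X$ is a $(\delta,\tau)$-mixture, then some minimizer of $C(WX)$ has $|\widehat{P_X}(w)|\ge\beta$ for each of its rows $w$.
\end{lemma}
\begin{proof}
Let $p$ be $\delta$-regular and let $u$ be uniform on $\F$. By (\ref{eq:regular}) and the triangle inequality, $\|p-u\|_1^2\ge\|p-u\|_2^2\ge\delta/2$. Pinsker's inequality gives $\log q-H(p)\ge\delta/(4\ln2)$.

Take any minimizer. Each of its rows $w$ can be replaced by some row of $B^{-1}$ without losing invertibility, so $H(w\cdot X)\le\max_jH(S_j)$. Bounding the divergence from $u$ by the $\chi^2$-divergence and applying Parseval's identity, we get
$$\frac{\delta}{4\ln2}\le\log q-H(w\cdot X)\le\frac1{\ln2}\sum_{t\ne0}|\widehat{P_X}(tw)|^2 .$$
Thus $|\widehat{P_X}(tw)|\ge\beta$ for some $t\neq0$. Replacing $w$ by $tw$ does not change the objective.
\end{proof}

\subsection{Flattening the Distribution}

The entropy of $X$ falls short of $d\log q$ by a constant fraction. Adding samples together raises the entropy, and it multiplies their Fourier coefficients. Let
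\begin{equation}
m=\left\lceil\frac{d\log q}{\log n}\right\rceil,\qquad\eta=\frac14\left(\frac\beta2\right)^{4m}.
\end{equation}
Draw $4m$ groups of $n$ samples each, and let $P_k$ be the empirical distribution of group $k$. Define $R=P_1*\dots*P_{4m}$. We can sample from $R$ as often as we like, by adding one random member of each group.

\begin{lemma}
\label{lem:flat}
There is a number $L=2^{O(\tau+m)}$, determined by the parameters, such that for large $d$ the following hold with probability at least $0.98$.
\begin{enumerate}
\item[(i)] $|\widehat R(w)|\ge4\eta$ whenever $|\widehat{P_X}(w)|\ge\beta$.
\item[(ii)] There is a function $G$ on $\F^d$ such that
\begin{equation}
\label{eq:G}
0\le G\le R,\qquad G\le Lq^{-d},\qquad\sum_xG(x)=1-\eta .
\end{equation}
\end{enumerate}
\end{lemma}

The proof is given in Appendix \ref{app:flat}. Each summand carries up to $\tau$ bits of dependence, so a direct argument only gives $L=2^{O(m\tau+m)}$. The point of the lemma is that the dependence is paid for once.

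\subsection{Listing the Large Coefficients}

\begin{lemma}
\label{lem:list}
Let $L\ge1$, $0<\eta<1$ and an integer $1\le\ell\le d$ be given. Suppose that we can sample from a distribution $R$ on $\F^d$ for which some $G$ satisfies (\ref{eq:G}). Then, with probability at least $0.97$, we can compute a list that contains every $w$ with $|\widehat R(w)|\ge4\eta$, in time
$$\poly\Big(d,\;L,\;q^{d/\ell},\;(3/\eta)^{2^\ell}\Big).$$
\end{lemma}

The proof is given in Appendix \ref{app:list}. We learn two functions together. The first is a filter, which removes the part of $R$ that is too concentrated. The second is a bounded density whose Fourier coefficients match those of the filtered distribution. This density can be evaluated at points of our choice, so the Goldreich--Levin algorithm applies to it. It is important that $L$ is not raised to the power $2^\ell$.

\subsection{The Complete Algorithm}

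\begin{algorithm}[H]
\caption{Subexponential linear ICA}
\begin{algorithmic}[1]
\REQUIRE Samples of $X$, and the parameters $\delta,\tau,\epsilon,n$.
\STATE Draw $4m$ groups of $n$ samples, which define $R$.
\STATE Apply Lemma \ref{lem:list} with $\ell=\lceil\frac12\log\log n\rceil$ to get a list $\mathcal L$.
\STATE Using new samples, estimate $H(w\cdot X)$ to within $\epsilon/(2d)$ for every $w\in\mathcal L$.
\STATE Scan $\mathcal L$ by increasing estimated entropy. Append $w$ to $W$ if it is independent of the current rows.
\RETURN $W$.
\end{algorithmic}
\label{alg}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
For bounded $d$ we may take $\mathcal L=\F^d$, so assume that $d$ is large. By Lemmas \ref{lem:heavy}--\ref{lem:list}, the list contains the rows of a minimizer with probability at least $0.95$. By Hoeffding's inequality, the continuity of entropy and a union bound over $\F^d$, Step 3 succeeds with probability $0.99$ from $\poly(d/\epsilon)$ samples. The estimated weight of every basis is then correct to within $\epsilon/2$, and Step 4 yields (\ref{eq:goal}).

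For the running time, $\log(3/\eta)=O(m)$ and $2^\ell\le2\sqrt{\log n}$. Hence $(3/\eta)^{2^\ell}=2^{O(d/\sqrt{\log n})}$. Also $q^{d/\ell}=2^{O(d/\log\log n)}$ and $L=2^{O(\tau+d/\log n)}$.
\end{proof}

\section{Identifiability of Dependent Sources}

We now ask what a transformation with small total correlation reveals about the sources. In this section $q$ may be any prime power. A \textit{monomial} matrix has exactly one non-zero entry in each row and each column, so it only reorders and rescales. For an invertible matrix $W$ define
$$r(W)=\min_{\Pi\text{ monomial}}\rank(W-\Pi).$$
Let $d_H$ denote the Hamming distance.

\begin{theorem}
\label{thm:id}
Let $S\in\F^d$ be a random vector with $\delta$-regular components, let $W$ be invertible, and set $T=C(S)+C(WS)$. Then there are a monomial matrix $\Pi$ and a fixed vector $v\in\F^d$ such that
\begin{align}
\rank(W-\Pi)&\le45\,\delta^{-3}\,T,\label{eq:rank}\\
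\E\,d_H(WS,\Pi S+v)&\le364\,\delta^{-4}\,T\log q .\label{eq:hamming}
\end{align}
\end{theorem}

The proof is given in Appendix \ref{app:id}. Nothing is assumed about the marginals of $WS$. For $T=0$ and prime $q$ we recover the identifiability theorem of \cite{yeredor2011}. Since the rank is an integer, $W$ is exactly monomial as long as $T<\delta^3/45$, a threshold which does not shrink with $d$. The bounds remain informative until $T$ reaches a constant fraction of $d$.

\subsection{Illustrations}

Three binary examples show that the form of Theorem \ref{thm:id} cannot be improved.

First, both bounds are of the right order. Let the sources be i.i.d.\ Bernoulli$(1/4)$, and let $W$ replace $S_{2i-1}$ by $S_{2i-1}\oplus S_{2i}$ for $i\le k$, where $k\le d/2$. Then $T=k(h(3/8)-h(1/4))$. Each of the $k$ mixed outputs differs from any single source, and from its complement, with probability at least $1/4$. So the left side of (\ref{eq:hamming}) is at least $k/4$. Moreover, $W-\Pi$ has at least $k$ non-zero rows and at most three non-zero entries in each column. Its rank is therefore at least $k/3$.

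Second, the rank cannot be replaced by the number of incorrect rows. Let $d\ge4$ be even, and condition i.i.d.\ Bernoulli$(1/4)$ sources on having even parity. Then $C(S)\le1$ and the marginals remain $1/16$-regular. Let $W=I+J$, where $J$ is the all-ones matrix. We have $W^2=I$ and $WS=S$, although every row of $W$ has $d-1$ ones.

Third, regularity is needed. In the first example, let $k=d/2$ and make the sources $S_{2i-1}$ uniform, or the sources $S_{2i}$ constant. Then $T=0$ while $r(W)\ge d/6$.

\section{Applications}

Together, the two theorems give blind separation of dependent sources.

\begin{corollary}
\label{cor:sep}
Let $q$ be prime and let $X=BS$ be a $(\delta,\tau)$-mixture. For every $W$ that satisfies (\ref{eq:goal}), there are a monomial matrix $\Pi$ and a fixed vector $v$ such that
\begin{align*}
\rank(W-\Pi B^{-1})&=O(\tau+\epsilon),\\
\E\,d_H(WX,\Pi S+v)&=O(\tau+\epsilon).
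\end{align*}
If $2\tau+\epsilon<\delta^3/45$, then $W=\Pi B^{-1}$.
\end{corollary}
\begin{proof}
The matrix $B^{-1}$ competes in (\ref{eq:goal}), so $C(WBS)\le\tau+\epsilon$. Apply Theorem \ref{thm:id} to $WB$, with $T\le2\tau+\epsilon$.
\end{proof}

Thus, if $\tau=o(d)$, Algorithm \ref{alg} recovers a $1-o(1)$ fraction of the source symbols, up to their order and labeling, in time $2^{o(d)}$ and from polynomially many samples. For example, take independent sources and condition them on any event of probability at least $2^{-\tau}$, such as a set of unknown linear or non-linear checks. The total correlation is then at most $\tau$, and the corollary applies provided that the marginals remain regular.

The same algorithm serves the compression scheme of \cite{painsky2018}, which transforms the data and then encodes each component separately. The asymptotic redundancy of this scheme is $C(WX)$ bits per vector. For $(\delta,\tau)$-mixtures, Theorem \ref{thm:alg} brings it to within $\epsilon$ of the best value over all linear transformations.

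\section{On the Optimality of the Running Time}

The exponent in Theorem \ref{thm:alg} has two terms, and each meets a known barrier. Recall that in LPN with noise rate $1/4$, the goal is to find $s\in\text{GF}(2)^k$ from samples $(V,s\cdot V\oplus N)$, where $V$ is uniform and $N$ is an independent Bernoulli$(1/4)$ variable. We also use a standard consequence of the randomized Exponential Time Hypothesis (ETH) and the sparsification lemma \cite{ipz2001}: no randomized algorithm finds a maximum cut of a $k$-vertex graph in time $2^{o(k)}$.

\begin{theorem}
\label{thm:hard}
Let $q=2$ and $\delta=1/16$.
\begin{enumerate}
\item[(a)] Fix $0<c\le1$. Under the randomized ETH, no algorithm achieves (\ref{eq:goal}) for all $(\delta,cd)$-mixtures in time $2^{o(d)}\poly(1/\epsilon)$.
\item[(b)] LPN in dimension $k$ with noise rate $1/4$ reduces to achieving (\ref{eq:goal}) for a $(\delta,0)$-mixture with $d=O(k)$ and constant $\epsilon$. On average, each sample of the mixture costs $O(1)$ LPN samples and $\poly(k)$ time.
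\end{enumerate}
\end{theorem}

Both reductions use standard techniques and appear in Appendix \ref{app:hard}. By part (a), the condition $\tau=o(d)$ for subexponential time cannot be relaxed to $\tau\le cd$. By part (b), time $2^{o(d/\log d)}$ for independent sources would improve on \cite{bkw2003}, and time $2^{o(d/\log\log d)}$ from polynomially many samples would improve on \cite{lyu2005}.

\section{Conclusion}

In this work we studied linear ICA over finite fields when the sources are only approximately independent. Their total correlation $\tau$ controls both the cost and the accuracy of separation. The best linear transformation can be approached in time $2^{O(\tau+d/\log d)}$, and it recovers all but $O(\tau)$ source symbols on average.

The results are asymptotic. The constants in the exponent are large, and we do not claim that Algorithm \ref{alg} is faster than GLICA in small dimensions. We have not optimized the dependence on $\delta$. It remains open to extend the algorithm to sources that approach constants as $d$ grows.

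\appendices

\section{Proof of Lemma \ref{lem:flat}}
\label{app:flat}

We begin with a convolution inequality of Young's type. As is usual for such inequalities, we prove it in one dimension and then tensorize.

\begin{lemma}
\label{lem:young}
Let $q$ be prime, $d\ge2$ and $Q=\prod_{j=1}^dp_j$, where each $p_j$ is a distribution on $\F$ with $\max p_j\le1-\delta$. There is a constant $c=c(q,\delta)$ with the following property. If $m\ge c\log d$, $\Lambda\ge0$, and $0\le\mu\le2^\Lambda Q$ has total mass at most $1$, then
$$\max_z\mu^{*m}(z)\le e\,2^{c\Lambda}q^{-d}.$$
\end{lemma}
\begin{proof}
Let $s=1+c/m\le2$, and write $\|f\|_{s,p}=(\sum_ap(a)f(a)^s)^{1/s}$. We claim that if $\max p\le1-\delta$, then for all non-negative $f_1,\dots,f_m$ on $\F$ and all $z\in\F$,
\begin{equation}
\label{eq:single}
(f_1p*\dots*f_mp)(z)\le\frac{1+1/d}{q}\prod_{k=1}^m\|f_k\|_{s,p}.
\end{equation}
By homogeneity we may assume that each $u_k=f_kp$ is a distribution. Let $\bar D$ be the average of $D(u_k\|p)$ over $k$. Jensen's inequality gives
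$$s\log\|f_k\|_{s,p}=\log\E_{u_k}f_k^{s-1}\ge(s-1)D(u_k\|p),$$
so the product in (\ref{eq:single}) is at least $2^{c\bar D/2}\ge1$.

Since $q$ is prime, compactness gives $\rho=\rho(q,\delta)<1$ such that $|\widehat p(t)|\le\rho$ for all $t\ne0$. Put $D_0=(1-\rho)^2/16$. If $\bar D\ge D_0$, then the product is at least $q$ for large $c$, while the left side of (\ref{eq:single}) is at most $1$. Otherwise, at least $m/2$ indices satisfy $D(u_k\|p)\le2D_0$. For these indices Pinsker's inequality gives $\|u_k-p\|_1\le(1-\rho)/2$, and so $|\widehat{u_k}(t)|\le(1+\rho)/2$ for $t\ne0$. By Fourier inversion, the left side of (\ref{eq:single}) is at most
$$\frac1q\left(1+q\Big(\frac{1+\rho}2\Big)^{m/2}\right)\le\frac{1+1/d}q$$
for large $c$. This proves (\ref{eq:single}).

Now let $f_1,\dots,f_m$ be non-negative functions on $\F^d$. In the sum that defines $(f_1Q*\dots*f_mQ)(z)$, fix the first $d-1$ coordinates of all $m$ arguments and apply (\ref{eq:single}) to the last coordinate. This replaces $f_k$ by $x'\mapsto\|f_k(x',\cdot)\|_{s,p_d}$, a function of $d-1$ variables with the same norm. After $d$ such steps,
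$$(f_1Q*\dots*f_mQ)(z)\le e\,q^{-d}\prod_k\|f_k\|_{s,Q}.$$
Finally, take $f_k=\mu/Q$ on the support of $Q$. Then $\|f_k\|_{s,Q}^s=\sum\mu f_k^{s-1}\le2^{c\Lambda/m}$, and hence $\|f_k\|_{s,Q}\le2^{c\Lambda/m}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
Since $n\ge d^2$, Hoeffding's inequality and a union bound show that, with probability $1-o(1)$, we have $|\widehat{P_k}(w)-\widehat{P_X}(w)|\le\beta/2$ for all $k$ and $w$. As $\widehat R=\prod_k\widehat{P_k}$, this gives (i).

Statement (ii) is invariant under invertible linear maps, so we may assume that $X=S$. Let $P$ be its distribution and $Q$ the product of its marginals. Put $\alpha=\beta^2/64$, $\Lambda=(\tau+1)/\alpha$ and
$$\mathcal E=\{x:P(x)\le2^\Lambda Q(x)\}.$$
Under $P$, the variable $\log(P/Q)$ has mean at most $\tau$, and its negative part has mean at most $\max_{0<y\le1}y\log(1/y)<1$. Markov's inequality for the positive part gives $P(\mathcal E^c)\le\alpha$.

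Split $P_k=P_k^++P_k^-$ into its restrictions to $\mathcal E$ and to $\mathcal E^c$, and expand $R$ into $2^{4m}$ convolutions. Let $R^+$ be the sum of those with at least $2m$ factors of the form $P_k^+$. The groups are independent, so the expected mass of $R-R^+$ is at most $2^{4m}\alpha^{2m}=4\eta\,2^{-4m}$. Since $m\ge\sqrt d$, this mass is at most $\eta/2$ with probability $1-o(1)$.

Consider one term of $R^+$. Convolution with a measure of mass at most $1$ does not increase the $\ell_2$ norm, so we may keep only $2m$ factors $P_k^+$. Pick one index from each of these $2m$ groups, twice and independently. The squared $\ell_2$ norm is the probability that all the selected samples lie in $\mathcal E$ and that the two selections have the same sum. We bound its expectation over the data.

The selections share an index in at least $m$ groups with probability at most $2^{2m}n^{-m}\le2^{2m}q^{-d}$. Otherwise, the first selection contains $m$ samples that are independent of all other selected samples. Given the others, these $m$ samples must lie in $\mathcal E$ and have a prescribed sum. By Lemma \ref{lem:young} with $\mu=P\mathbf 1_{\mathcal E}$, this has probability at most $e2^{c\Lambda}q^{-d}$. Summing over the terms,
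$$\E\|R^+\|_2^2\le L_0q^{-d},\qquad L_0=2^{8m}\big(2^{2m}+e2^{c\Lambda}\big).$$
With probability at least $0.99$ we thus have $\|R^+\|_2^2\le100L_0q^{-d}$. Let $L=200L_0/\eta=2^{O(\tau+m)}$. The points where $R^+>Lq^{-d}$ then have $R^+$-mass at most $\eta/2$. Removing them leaves mass at least $1-\eta$, and we obtain $G$ by scaling down.
\end{proof}

\section{Proof of Lemma \ref{lem:list}}
\label{app:list}

We use the Goldreich--Levin algorithm \cite{gl1989}, as extended to finite abelian groups by Akavia, Goldwasser and Safra \cite{ags2003} (see \cite[Theorem 7]{gls2016}). Given query access to $\psi:\F^d\to[0,L]$, it runs in time $\poly(d,L,1/\eta)$, and with probability $0.99$ it outputs a list containing every $w$ with $|\E_U\psi\chi_w|\ge\eta$.

We also need a weak learner. The following is a version over $\F$ of the construction in \cite{bkw2003,kmv2008}.

\begin{lemma}
\label{lem:weak}
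Suppose that we can sample a pair $(V,\sigma)\in\F^d\times\{-1,0,1\}$. Let $0<\zeta<1$ and $N=\lceil2^\ell q^{\lceil d/\ell\rceil}/\zeta\rceil$. From $\ell N$ samples we can construct a function $u:\F^d\to\{-1,0,1\}$ such that
$$\E[\sigma u(V)]\ge\max_w|\E\,\sigma\chi_w(V)|^{2^\ell}-\zeta .$$
The expectation on the left is over both $u$ and a new pair $(V,\sigma)$. Constructing and evaluating $u$ take time $\poly(d,N)$.
\end{lemma}
\begin{proof}
Split the coordinates into $\ell$ blocks of size at most $\lceil d/\ell\rceil$. Table $k$ stores at most one pair $(V_t,\sigma_t)$ for each value $t$ of block $k$. It maps a pair $(V,\sigma)$ whose $k$th block equals $t$ to $(V-V_t,\sigma\sigma_t)$, or to $(0,0)$ if that entry is missing. To build table $k$, pass $N$ new samples through tables $1,\dots,k-1$, and store the first resulting pair for each value $t$.

After $k$ tables, the first $k$ blocks are zero. After all $\ell$ tables, $(V,\sigma)$ has become $(0,\sigma u(V))$, and this defines $u$.

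Fix $w$. Let $c_k$ be the mean of $\sigma\chi_w(V)$ for a new pair that has passed through the first $k$ tables, given these tables. Condition on the first $k-1$ tables. For a pair that has passed through them, let $\pi_t$ be the probability that block $k$ equals $t$, and let $c(t)$ be the conditional mean of $\sigma\chi_w(V)$. Entry $t$ of table $k$ is present with probability $1-(1-\pi_t)^N$, and if present it has this same conditional distribution. So the conditional expectation of $c_k$ is
$$\sum_t\pi_t\big(1-(1-\pi_t)^N\big)|c(t)|^2\ge|c_{k-1}|^2-2^{-\ell}\zeta,$$
where we used Jensen's inequality and $\pi_t(1-\pi_t)^N\le1/N$. Hence $\E c_k$ is non-negative and $\E c_k\ge|\E c_{k-1}|^2-2^{-\ell}\zeta$. Induction gives $\E c_k\ge|c_0|^{2^k}-(2^k-1)2^{-\ell}\zeta$ for $k\ge1$. Finally, $\E c_\ell=\E[\sigma u(V)]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:list}]
Set
$$\gamma=(\eta/3)^{2^\ell}\le\eta^2,\qquad\zeta=\frac{\gamma}{2(1+L)},\qquad\lambda=\frac\gamma{10}.$$
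We maintain a filter $\phi:\F^d\to[0,1]$ and a density $\psi:\F^d\to[0,L]$, starting from $\phi=1$ and $\psi=0$. Define
$$\nu=\phi R-\psi U,\quad\Delta=\max_w|\widehat\nu(w)|,\quad\theta=\E_R\phi-(1-\eta).$$
Call the state \textit{good} if $\Delta\le\eta$ and $|\theta|\le\eta$. In a good state, for every $w$,
$$|\E_U\psi\chi_w-\widehat R(w)|\le\Delta+\E_R(1-\phi)\le3\eta .$$
The Goldreich--Levin algorithm, applied to this $\psi$, therefore produces the desired list. We apply it to every state that we visit and output the union of the lists. It remains to show how to reach a good state.

\textit{One round.} We generate pairs $(V,\sigma)$ by repeating the following trial until it accepts. With probability $1/(1+L)$, draw $V\sim R$ and $\sigma\sim\text{Bernoulli}(\phi(V))$, and accept. Otherwise, draw $V\sim U$, set $\sigma=-1$, and accept with probability $\psi(V)/L$. This takes at most $1+L$ trials on average. For every function $f$, the accepted pair satisfies
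$$\E[\sigma f(V)]=\frac{\langle\nu,f\rangle}{1+\E_U\psi},\qquad\langle\nu,f\rangle=\sum_x\nu(x)f(x).$$
We have $\E_U\psi\le L$, and considering $\widehat\nu(0)$ shows that $\E_U\psi\le1+\Delta$. So Lemma \ref{lem:weak} provides a random function $u$ with
\begin{equation}
\label{eq:weak}
\E\langle\nu,u\rangle\ge\Big(\frac\Delta{2+\Delta}\Big)^{2^\ell}-\frac\gamma2 .
\end{equation}
Next, draw $Z\sim R$ and let $\xi$ be a Bernoulli$(\phi(Z))$ variable minus $1-\eta$. Then $|\xi|\le1$ and $\E\xi=\theta$. We update
$$\phi\leftarrow\phi-\lambda(u+\xi),\qquad\psi\leftarrow\psi+\lambda u,$$
and truncate the results pointwise to $[0,1]$ and $[0,L]$.

\textit{Progress.} By (\ref{eq:G}) we can write $G=\phi^*R=\psi^*U$, with $0\le\phi^*\le1$ and $0\le\psi^*\le L$. Consider the potential
$$\Phi=\E_R(\phi-\phi^*)^2+\E_U(\psi-\psi^*)^2\le1+L^2 .$$
Truncation does not increase $\Phi$. When we expand the squares, the two terms $\langle G,u\rangle$ cancel. Hence one round decreases $\Phi$ by at least
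$$2\lambda\big(\langle\nu,u\rangle+\xi\theta\big)-5\lambda^2 .$$
If the state is not good, then $\Delta/(2+\Delta)\ge\eta/3$ or $\theta^2\ge\gamma$. In both cases (\ref{eq:weak}) gives $\E\langle\nu,u\rangle+\theta^2\ge\gamma/2$. The expected decrease is then at least $\lambda\gamma-5\lambda^2=\gamma^2/20$. It follows that the expected number of rounds before the first good state is at most $20(1+L^2)/\gamma^2$. So $M=\lceil2000(1+L^2)/\gamma^2\rceil$ rounds reach a good state with probability at least $0.99$.

\textit{Running time.} We store the tables and the number $\xi$ of every round. To evaluate $\phi$ or $\psi$ at a point, we replay at most $M$ updates at that point, in time $\poly(d,N,M)$. The expected total time is thus $\poly(d,N,M)$, which is the claimed bound. Stopping at $100$ times this bound adds at most $0.01$ to the failure probability.
\end{proof}

\section{Proof of Theorem \ref{thm:id}}
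\label{app:id}

The main step shows that the overlap between a product function and a linearly transformed product function decays exponentially in $r(W)$.

\begin{lemma}
\label{lem:overlap}
Let $0<\gamma\le\theta<1$ and $\kappa=1-(1-\theta)\gamma^2$. Let $f_1,\dots,f_d,g_1,\dots,g_d$ be non-negative functions on $\F$ of unit $\ell_2$ norm, such that
$$f_i(a)+\gamma\le f_i(0)\le\theta\qquad\text{for all $i$ and all $a\ne0$}.$$
Then every invertible $W$ satisfies
$$A(W):=\sum_{x\in\F^d}\prod_if_i(x_i)\prod_jg_j\big((Wx)_j\big)\le\kappa^{r(W)/8}.$$
\end{lemma}
\begin{proof}
We use induction on $d$, for all choices of the functions simultaneously. The empty matrix has $A=1$ and $r=0$. If $W$ is monomial, the claim is the Cauchy--Schwarz inequality. So assume that it is not, and write $V=W^{-1}$ and $y=Wx$.

\textit{Two operations.} \textit{Deletion} at $(j,i)$ removes row $j$ and column $i$. By the cofactor formula, the resulting matrix $W'$ is invertible if $V_{ij}\ne0$. When $x_i$ is fixed, the outputs other than $y_j$ are given by $W'$ applied to the other inputs, plus a constant vector.

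\textit{Pivoting} at $(j,i)$ requires $W_{ji}\ne0$. It subtracts from $W$ the product of column $i$ and row $j$, divided by $W_{ji}$, and removes the resulting zero row and column. This Schur complement $W'$ is invertible. When $y_j$ is fixed, the other inputs determine $x_i$, and the other outputs are again given by $W'$ applied to them, plus a constant vector.

Both operations satisfy $r(W)\le r(W')+2$. To see this, take an optimal monomial matrix $\Pi'$ for $W'$ and extend it to $\Pi$ by a $1$ in position $(j,i)$. Compare $W-\Pi$ with $W'-\Pi'$ padded by zeros. For a deletion, they differ only in one row and one column. For a pivot, they differ by a matrix of rank one and a single entry.

\textit{Three smaller matrices.} Choose a row $j$ of $W$ with at least two non-zero entries. Since $\sum_iW_{ji}V_{ij}=1$, there is an $i$ with $W_{ji}\ne0$ and $V_{ij}\ne0$. Choose $i'\ne i$ with $W_{ji'}\ne0$. There is also $j'\ne j$ with $V_{ij'}\ne0$. Indeed, otherwise $x_i=V_{ij}y_j$ identically, and row $j$ of $W$ has only one non-zero entry.

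Let $W_1$ be the deletion at $(j,i)$ and $W_2$ the pivot at $(j,i)$. Let $W_3$ be obtained by deletion at $(j',i)$ followed by pivoting at $(j,i')$. All three are invertible, and $r(W_k)\ge r(W)-4$. By induction,
$$A(W_k)\le K:=\kappa^{(r(W)-4)/8},\qquad k=1,2,3,$$
for the remaining functions $f$ and any translates of the remaining functions $g$.

For $a,b\in\F$ define
$$M(a,b)=\frac1K\sum_{x:\,x_i=a,\;y_j=b}\;\prod_{k\ne i}f_k(x_k)\prod_{k\ne j}g_k(y_k).$$
Summing over $b$ leaves only the constraint $x_i=a$, and gives an expression $A(W_1)/K$. Summing over $a$ gives an expression $A(W_2)/K$. In a single entry, we bound $f_{i'}\le\theta$ and $g_{j'}\le1$, and what remains is an expression $A(W_3)/K$. Therefore
\begin{equation}
\label{eq:M}
\sum_bM(a,b)\le1,\quad\sum_aM(a,b)\le1,\quad M(a,b)\le\theta .
\end{equation}

\textit{Contraction.} For each $b$, let the random variable $Z_b$ equal $f_i(a)$ with probability $M(a,b)$, and $0$ with the remaining probability. Put $t_b=M(0,b)\le\theta$ and $t=\sum_bt_b\le1$. Then $Z_b=f_i(0)$ with probability $t_b$, and otherwise $Z_b\le f_i(0)-\gamma$. Hence
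$$\operatorname{var}(Z_b)\ge t_b(1-t_b)\gamma^2\ge t_b(1-\theta)\gamma^2 .$$
By (\ref{eq:M}) we also have
$$\sum_b\E Z_b^2\le1-(1-t)f_i(0)^2\le1-(1-t)\gamma^2 .$$
Subtracting the variances gives $\sum_b(\E Z_b)^2\le\kappa$. By the Cauchy--Schwarz inequality,
$$A(W)=K\sum_bg_j(b)\,\E Z_b\le K\kappa^{1/2}=\kappa^{r(W)/8}.$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:id}]
For any distributions $P,Q,Q'$, Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
D(P\|Q)+D(P\|Q')\ge-2\log\sum_x\sqrt{Q(x)Q'(x)}.
\end{equation}

\textit{The rank bound.} Let $\tilde S$ be the difference of two independent copies of $S$. By the data processing inequality, $C(\tilde S)\le2C(S)$ and $C(W\tilde S)\le2C(WS)$. If $S_i$ has distribution $p$, then $\tilde S_i$ has distribution $\tilde p(t)=\sum_ap(a)p(a+t)$. By (\ref{eq:regular}), $\tilde p(0)\le1-\delta$ and $\tilde p(0)-\tilde p(t)\ge\delta$ for $t\ne0$.

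Let $f_i$ and $g_j$ be the square roots of the marginals of $\tilde S$ and $W\tilde S$. Lemma \ref{lem:overlap} applies with $\theta=\sqrt{1-\delta}$ and $\gamma=\delta/2$, so that $\kappa\le1-\delta^3/8$. By (\ref{eq:jensen}),
$$2T\ge C(\tilde S)+C(W\tilde S)\ge-2\log A(W)\ge\frac{\delta^3\,r(W)}{32\ln2}.$$
Since $64\ln2<45$, this proves (\ref{eq:rank}) for a matrix $\Pi$ that attains $r(W)$.

\textit{The symbol errors.} Let $Z=WS-\Pi S$. It is a function of $S$, and $H(Z)\le r(W)\log q$. Let $p_j$ and $p'_j$ be the distributions of $(\Pi S)_j$ and $(WS)_j$. Notice that $p_j$ is $\delta$-regular. Define
$$b_j(t)=\sum_a\sqrt{p_j(a)\,p'_j(a+t)} .$$
Apply (\ref{eq:jensen}) to the distribution of $\Pi S$ given $Z=z$, with $Q=\prod_jp_j$ and $Q'=\prod_jp'_j(\cdot+z_j)$. Averaged over $z$, the two divergences are $C(S)+H(Z)$ and $C(WS)+H(Z)$. Hence
\begin{equation}
\label{eq:sum}
T+2H(Z)\ge\sum_j\E\big[-2\log b_j(Z_j)\big].
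\end{equation}

The squared $\ell_2$ distance between $\sqrt{p_j(\cdot-t)}$ and $\sqrt{p'_j}$ is $2-2b_j(t)$. Let $v_j$ be a value of $t$ that minimizes it. Any two distinct shifts of $\sqrt{p_j}$ are at distance at least $\sqrt\delta$. This follows from (\ref{eq:regular}), because $(\sqrt x-\sqrt y)^2\ge(x-y)^2/2$ when $x+y\le1$. By the triangle inequality, $2-2b_j(t)\ge\delta/4$ for every $t\ne v_j$, and so $-2\log b_j(t)\ge\delta/4$. All terms in (\ref{eq:sum}) are non-negative, and we conclude that
$$\sum_j\Pr(Z_j\ne v_j)\le\frac4\delta\big(T+2r(W)\log q\big)\le364\,\delta^{-4}\,T\log q .$$
This is (\ref{eq:hamming}).
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}
\label{app:hard}

\begin{proof}[Proof of (a)]
Take a graph on $k$ vertices with at least one edge. Let $X_0\in\text{GF}(2)^{k+1}$ be zero with probability $1/2$ and uniform with probability $1/4$. With the remaining probability, let it be the indicator vector of the endpoints of a random edge, followed by a $1$. Append independent Bernoulli$(1/4)$ components to obtain a vector $X$ of dimension $d=\lceil(k+1)/c\rceil$. Every component has parameter in $[1/8,3/8]$, and $C(X)\le k+1\le cd$. So $X$ is a $(\delta,cd)$-mixture with $B=I$.

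Call a vector $w=(x,1,z)$ \textit{marked}, where $x\in\text{GF}(2)^k$ and $z$ is arbitrary. Let $u(x)$ be the fraction of edges that $x$ does not cut. Then
$$H(w\cdot X)\ge h\big(1/8+u(x)/4\big),$$
with equality when $z=0$. Let $w^*=(x^*,1,0)$, where $x^*$ is a maximum cut, and let $W$ satisfy (\ref{eq:goal}) with $\epsilon=1/(4k^2)$. The expansion of $w^*$ in the rows of $W$ involves some marked row $w=(x,1,z)$. Replacing $w$ by $w^*$ preserves invertibility, so $H(w\cdot X)\le H(w^*\cdot X)+\epsilon$. On $[1/8,3/8]$ we have $h'>0.7$, and distinct values of $u$ differ by at least $2/k^2$. Hence $x$ is a maximum cut, and we find it by inspecting the rows of $W$.
\end{proof}

\begin{proof}[Proof of (b)]
We change the distribution of $V$ by a gadget matrix, a technique also used for sparse equations in \cite{bbtv2024}. Let $t=\lceil\log k\rceil$. By padding, assume that $t$ divides $k$. The Gilbert--Varshamov construction gives, in time $\poly(k)$, a $t\times O(t)$ generator matrix $\Gamma_0$ of a binary code with minimum distance at least $2t$. If $A_0$ has i.i.d.\ Bernoulli$(1/4)$ entries, then every non-trivial Fourier coefficient of $\Gamma_0A_0$ is at most $2^{-2t}$ in absolute value. So each value of $\Gamma_0A_0$ has probability at most $(1+2^{-t})2^{-t}$.

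Let $\Gamma$ be block diagonal with $k/t$ copies of $\Gamma_0$, and let $A$ have i.i.d.\ Bernoulli$(1/4)$ entries. Then $\Pr(\Gamma A=v)\le e2^{-k}$ for all $v$. Given an LPN sample $(v,y)$, keep it with probability $2^k\Pr(\Gamma A=v)/3$, and draw $A$ conditioned on $\Gamma A=v$. Both steps take polynomial time, by enumeration within each block, and a third of the samples are kept on average.

The resulting vector $(A,y)=(A,s\cdot\Gamma A\oplus N)$ is an invertible mixture of $O(k)$ independent Bernoulli$(1/4)$ sources. By Corollary \ref{cor:sep}, any solution of (\ref{eq:goal}) with $\epsilon<\delta^3/45$ has exactly one row whose last entry is $1$, namely $(\Gamma^{\mathsf T}s,1)$. Since $\Gamma$ has full row rank, this row determines $s$.
\end{proof}

\end{document}
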